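\documentclass[letterpaper,11pt,reqno]{amsart}
\usepackage{amssymb,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{Assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title[Learning MNLs from large slates]{Learning a mixture of many multinomial logits from large slates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many observed choices are needed to learn a mixture of $k$ multinomial logits (MNL) over $n$ items, when at most $m$ items may be withheld from a user.
For linearly independent components with comparable weights and $2\le m\le n/2$, the answer is $\epsilon^{-2}(n^4/m^4+n^3/m^2)$, up to a factor polynomial in $k$ and $\log n$. It is attained in time polynomial in both $n$ and $k$.
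For a fixed number of components which are merely separated and $m\ge 2k-2$, the answer is $\epsilon^{-2}((n/m)^{4k-4}+n(n/m)^{2k-2})$.
Under an explicit nondegeneracy condition, withholding a single item is enough. The optimal sample size is then $n^4/\epsilon^2$, and it drops to $n^2/\epsilon^2$ if users report their second choices.
We also recover a generic mixture with $k\le\sqrt n$ from $kn+k^3$ exact queries to $n$- and $(n-1)$-slates.
\end{abstract}

\maketitle

%-----------------------------------------------------------------
\section{Introduction}

\quad This paper is about recovering the types in a population of users who are always shown almost the whole catalogue.
The standard model for a single type is the {\em multinomial logit} (MNL) \cite{Luce}, and mixtures of MNLs approximate every random utility model \cite{MT00}.
Provable learning of such mixtures from single choices began with Chierichetti, Kumar and Tomkins \cite{CKT18}, who treated two equally likely types.
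Tang \cite{Tang} considered two types in any known proportion, and left open the cases of unknown proportions and of more than two types.

\quad Tang's algorithm has a distinctive feature: apart from a bounded number of queries, it only uses the full slate and the slates with one item missing.
These are the slates that a seller can afford to show, and the ones that stock-outs produce.
They determine the same probabilities as a survey of first and second choices, which is a basic source of data in demand estimation and merger analysis \cite{BLP04,CM21}. Conlon, Mortimer and Sarkis \cite{CMS} fit mixtures of MNLs to such data alone.
On the other hand, Yu, Ma and Zhao \cite{YMZ26} point out that removing one item has an effect which is hard to detect.
This raises two questions.
\begin{enumerate}[itemsep=3pt]
\item[(i)] {\em Learnability}: Can a mixture of many MNLs, in unknown proportions, be learned from large slates in polynomial time?
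\item[(ii)] {\em Price of large slates}: How many samples are necessary and sufficient if at most $m$ items may be withheld?
\end{enumerate}

\quad A {\em $k$-MNL} over $[n]=\{1,\ldots,n\}$ is a list $\theta=(\mu_r,a_r)_{r\le k}$, where the mixing weights $(\mu_r)$ and the weight functions $a_r$ on $[n]$ are positive probability vectors.
Writing $a_r(T)=\sum_{j\in T}a_r(j)$, item $i$ is chosen from the slate $T\subset[n]$ with probability
\begin{equation*}
D_T(i)=\sum_{r=1}^k\mu_r\frac{a_r(i)}{a_r(T)},\qquad i\in T.
\end{equation*}
A {\em sample} of $T$ is one independent draw from $D_T$, so no user is seen twice.
An estimate is {\em $\epsilon$-accurate} if, after relabeling the components, it gives every $\mu_r$ and every $a_r(i)$ with relative error at most $\epsilon$.
It then predicts every $D_T(i)$, on slates of all sizes, with relative error $\mathcal O(\epsilon)$.
For $f,g\in\R^n$, put
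\begin{equation*}
\ip fg=\frac1n\sum_{i=1}^nf(i)g(i),\qquad \|f\|=\ip ff^{1/2},\qquad\mbox{and let}\quad x_r=na_r .
\end{equation*}

\begin{Assumption}[$(d,L)$-regularity]
\label{as:reg}
For an integer $d\ge1$ and a number $L\ge2$:
\begin{enumerate}[itemsep=3pt]
\item[(i)] $\mu_r\ge1/(kL)$ and $1/L\le x_r(i)\le L$ for all $r$ and $i$.
\item[(ii)] All eigenvalues of the matrix $(\ip{x_r}{x_s}^d)_{r,s\le k}$ are at least $1/L$.
\end{enumerate}
\end{Assumption}

\quad Part (i) says that the items are comparable, in the spirit of \cite{Tang}.
Part (ii) says that the tensors $x_r^{\otimes d}$ are linearly independent, and $d=1$ is the typical case.
Any pairwise separated components satisfy it with $d=k-1$, by Lemma \ref{lem:sep}.

\quad Throughout, $k\ge2$, and the algorithms know $k,d,L$. The letter $\kappa$ stands for a quantity $(kL)^C$, where $C$ depends only on $d$ and may change from one occurrence to the next. Define
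\begin{equation*}
N_d:=\frac1{\epsilon^2}\left[\Big(\frac nm\Big)^{4d}+n\Big(\frac nm\Big)^{2d}\right].
\end{equation*}
Our main result is that $N_d$ is the sample complexity of the problem.

\begin{theorem}
\label{thm:upper}
Let $n\ge\kappa$, $2d\le m\le n/2$ and $0<\epsilon<1$.
There is an adaptive algorithm which, for every $(d,L)$-regular $k$-MNL, returns an $\epsilon$-accurate estimate with probability at least $0.9$. It needs
\begin{itemize}[itemsep=3pt]
\item (samples) at most $\kappa N_d\log^2n$ samples of slates of size at least $n-m$;
\item (time) a number of operations polynomial in $n,k,L,1/\epsilon$ for fixed $d$.
\end{itemize}
\end{theorem}

\begin{theorem}
\label{thm:lower}
Let $1\le m\le n/2$ and $\epsilon\le1/\kappa$. Let $\theta$ be a $(d,L)$-regular $k$-MNL in which $d+1$ of the weight functions lie on a line.
Consider an algorithm which draws $N$ samples of slates of size at least $n-m$.
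\begin{enumerate}[itemsep=3pt]
\item[(i)] If it is $\epsilon$-accurate with probability at least $0.9$ on every $(d,2L)$-regular mixture within relative distance $\kappa\epsilon$ of $\theta$, then $N\ge N_d/\kappa$.
\item[(ii)] If it is nonadaptive and has this guarantee on all $(d,2L)$-regular mixtures, then $N\ge(n^2/m)^{2d}/(\kappa\epsilon^2)$.
\end{enumerate}
\end{theorem}

\quad Any two points lie on a line, so for $d=1$ the lower bound holds around {\em every} regular mixture.
The complexity is then $\epsilon^{-2}(n^4/m^4+n^3/m^2)$, with a transition at $m=\sqrt n$.
The first term is the cost of telling the types apart, and the second is the cost of locating each item within each type.
Taking $d=k-1$ shows that the worst separated mixtures cost $\epsilon^{-2}((n/m)^{4k-4}+n(n/m)^{2k-2})$.
When a fixed fraction of the items may be withheld, all these rates become linear in $n$, whereas a nonadaptive algorithm needs order $n^{2d}$ samples.

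\quad We next turn to $m=1$, the setting of \cite{Tang}.
The data now form a matrix, and there is no third-order tensor to decompose.
We recover the types from the asymmetry of this matrix, which has relative size $1/n$.
Let $y_i=(x_r(i)-x_k(i))_{r<k}\in\R^{k-1}$.

\begin{Assumption}[no quadric]
\label{as:quad}
Every polynomial $q$ of degree at most two with $q(0)=0$ satisfies $\frac1n\sum_iq(y_i)^2\ge|q|^2/L$, where $|q|$ is the Euclidean norm of its coefficients.
\end{Assumption}

\begin{theorem}
\label{thm:one}
Let $n\ge\kappa$ and $0<\epsilon<1$. Let $\theta$ be $(1,L)$-regular and satisfy Assumption \ref{as:quad}.
A nonadaptive algorithm, running in time polynomial in $n,k,L,1/\epsilon$, returns an $\epsilon$-accurate estimate with probability at least $0.9$ from either
\begin{enumerate}[itemsep=3pt]
\item[(i)] $\kappa n^4/\epsilon^2$ samples in total of $n$- and $(n-1)$-slates, or
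\item[(ii)] the first and second choices of $\kappa n^2/\epsilon^2$ users.
\end{enumerate}
For $\epsilon\le1/\kappa$, both bounds are optimal up to the factor $\kappa$ around every such $\theta$, in the sense of Theorem \ref{thm:lower}(i).
\end{theorem}

\quad With exact probabilities, the assumptions can be replaced by genericity.

\begin{theorem}
\label{thm:exact}
Let $h$ be a power of two, $\nu=\lceil k/h\rceil(k-1)+2k\log_2h$, and $n\ge\nu+k$.
Every $k$-MNL outside a proper algebraic variety is recovered from $kn+k(\nu+1)$ values $D_T(i)$ with $|T|\ge n-1$.
The algorithm uses one $k\times k$ diagonalization and a number of arithmetic operations polynomial in $n$ and $k^h$.
\end{theorem}

\quad For $h=1$ this covers $k\le\sqrt n$ with at most $kn+k^3$ queries, while the model has $kn-1$ parameters.
For any $n\ge4k\log_2(2k)$, the least power of two $h\ge\max(1,2k^2/n)$ gives running time $n^{\mathcal O(1+k^2/n)}$.

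\quad Several of our tools have precedents.
Recovering a mixture by diagonalizing its moments is classical, see \cite{AGH14}, and so are lower bounds by moment matching \cite{HK18,RSS14}.
Our search for informative slates adapts the noisy power method of Hardt and Price \cite{HP14}, with a determinant potential familiar from linear bandits \cite{APS11}.
Iterated bias correction appears in Kuk \cite{Kuk95}.
The linearization for $h=1$ in Theorem \ref{thm:exact} is an analogue of the constant modulus algorithm of van der Veen and Paulraj \cite{VP96}.

\quad Section \ref{sc2} discusses earlier results and proves three lemmas.
Section \ref{sc3} treats $m=1$, and Section \ref{sc4} treats general $m$.
Section \ref{sc5} proves the lower bounds, and Section \ref{sc6} lists open problems.

%-----------------------------------------------------------------
\section{Preliminaries, earlier results and comparison}
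\label{sc2}

\quad The closest earlier result is \cite[Theorem 1.3]{Tang}.
It concerns $k=2$ with a known mixing weight, and assumes identifiability on some finite universe. It uses $3n+\mathcal O(1)$ queries, with $\mathcal O(n^3/\epsilon^2)$ samples to estimate each slate.
Theorem \ref{thm:one} reaches the same total for every $k$ with unknown mixing weights, and shows that this total is then unavoidable.

\quad Identifiability of two components was studied in \cite{ZX19,ZZLL22}.
By \cite[Theorem 1]{ZX19}, first and second choices fail to identify some $2$-MNLs, so Theorems \ref{thm:one} and \ref{thm:exact} cannot hold without a hypothesis.
The algorithms of \cite{OS14,HSY22} allow many components, but they use several observations from the same user.
For a single MNL with arbitrary weights, $\Theta(n\log n/\epsilon^2)$ adaptive samples learn all slates in total variation \cite{CGK26}; the algorithm shows pairs of items.
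Blanchet, Gallego and Goyal \cite{BGG16} use $n$- and $(n-1)$-slates to build a Markov chain approximation of a mixture, without recovering its components.

\quad We write $|\cdot|$ for the unnormalized Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_\infty$ for its largest entry in absolute value.
Let $Z$ be the $n\times k$ matrix with columns $\sqrt{\mu_r}\,x_r$. Its rows have norm at most $L$.
For a matrix $F$ with $n$ rows, $F^*=F^\top/n$ is its adjoint with respect to $\ip\cdot\cdot$.
With $\phi(z)=1/(1-z)$, removing a set $R$ gives
\begin{equation}
\label{eq:basic}
nD_{[n]\setminus R}(i)=\sum_r\mu_r\,x_r(i)\,\phi\big(x_r(R)/n\big),\qquad i\notin R.
\end{equation}

\quad Let $\dist(\theta,\theta')$ be the largest of the numbers $|\mu_r-\mu_r'|$ and $\|x_r-x_r'\|_\infty$, minimized over relabelings.
Intermediate estimates need not be normalized. An estimate at distance at most $\epsilon/\kappa$ from $\theta$ is $\epsilon$-accurate after normalization.
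We call a parameter {\em small} if it is at most $1/\kappa$, with an exponent large enough in terms of the constants chosen before it.

\quad The first lemma explains the scope of the assumptions.

\begin{lemma}
\label{lem:sep}
Let Assumption \ref{as:reg}(i) hold.
\begin{enumerate}[itemsep=3pt]
\item[(i)] If $\|x_r-x_s\|\ge\gamma$ for all $r\ne s$, then $\theta$ is $(k-1,L')$-regular, where $L'$ depends only on $k,L,\gamma$. Conversely, $(d,L)$-regularity implies $\|x_r-x_s\|\ge1/\kappa$.
\item[(ii)] If $k=2$, then $(1,L)$-regularity implies Assumption \ref{as:quad} with $\kappa$ in place of $L$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The linear form $x\mapsto\ip{x-\ip1x x_s}{x_r-x_s}/\|x_r-x_s\|^2$ equals $1$ at $x_r$ and $0$ at $x_s$, and its norm is at most $(1+L)/\gamma$.
Taking the tensor product over $s\ne r$ gives
\begin{equation*}
|c_r|\le\Big(\frac{1+L}\gamma\Big)^{k-1}\Big\|\sum_sc_sx_s^{\otimes(k-1)}\Big\|,\qquad c\in\R^k.
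\end{equation*}
For the converse, $\sqrt{2/L}\le\|x_r^{\otimes d}-x_s^{\otimes d}\|\le dL^{d-1}\|x_r-x_s\|$.

(ii) The vector $y=x_1-x_2$ has mean zero, $\|y\|_\infty\le L$ and $\|y\|^2\ge2/L$.
Let $q=\alpha y^2+\beta y$. Taking the mean gives $|\alpha|\|y\|^2\le\|q\|$, and then $|\beta|\|y\|\le\|q\|+|\alpha|L^2$.
\end{proof}

\quad Both sampling algorithms end with the same two steps. The first converts moments into parameters.

\begin{lemma}
\label{lem:decode}
Let $H$ be a matrix with $k$ rows and at most $\kappa$ columns, with $k$ singular values in $[1/\kappa,\kappa]$.
Let $\lambda_1,\ldots,\lambda_k\in[-\kappa,\kappa]$ be $1/\kappa$-separated.
Given
\begin{equation*}
ZH,\qquad H^\top H,\qquad H^\top\diag(\lambda)H
\end{equation*}
with a small entrywise error $\eta$, one can compute $\theta'$ with $\dist(\theta',\theta)\le\kappa\eta$ in polynomial time.
\end{lemma}

\begin{proof}
Symmetrize the last two inputs, and let the columns of $U$ be the top $k$ eigenvectors of the second.
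By Weyl's inequality, $(HU)^\top HU\succeq I/\kappa$. Replacing $H$ by $HU$, we may assume that $H$ is square.

Then $O=H(H^\top H)^{-1/2}$ is orthogonal, and we know $ZO$ and $O^\top\diag(\lambda)O$ with entrywise error $\kappa\eta$.
The unit eigenvectors of the latter are the rows $o_r$ of $O$, up to sign. By the Davis--Kahan theorem we get them with error $\kappa\eta$.
Hence we get $\pm ZOo_r=\pm\sqrt{\mu_r}\,x_r$ with entrywise error $\kappa\eta$.
The mean of this vector is $\pm\sqrt{\mu_r}$, which gives $\mu_r$ and then $x_r$.
\end{proof}

\quad We will take $\lambda_r=v\cdot u_r$, where $v$ is standard Gaussian and the $u_r$ are $1/\kappa$-separated vectors of norm and dimension at most $\kappa$.
By a union bound, with probability at least $0.99$ these $\lambda_r$ satisfy the hypothesis and $|v|\le\kappa$.

\quad Our moment estimates have a bias which does not vanish as $\epsilon\to0$. The second step removes it.
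Let $\mathbb D$ be the complex polydisc $\{|\mu_r|\le3,\ |x_r(i)|\le3L\}$.

\begin{lemma}
\label{lem:bias}
Let $\psi_0$ be a vector, and let $\mathcal A$ be a procedure such that
\begin{equation*}
\dist(\mathcal A(\psi),\theta)\le K\|\psi-\psi_0\|_\infty\quad\mbox{whenever}\quad\|\psi-\psi_0\|_\infty\le1/K.
\end{equation*}
Let $b$ be holomorphic on $\mathbb D$, real at real points and invariant under relabeling, with $\|b\|_\infty\le1/(4K)$ on $\mathbb D$.
Suppose that $\|\widehat\psi-\psi_0-b(\theta)\|_\infty\le\eta\le1/(8K)$.
Put $\theta_0=\mathcal A(\widehat\psi)$ and $\theta_{t+1}=\mathcal A(\widehat\psi-b(\theta_t))$, where $b$ is evaluated with error at most $\eta$.
Then $\dist(\theta_t,\theta)\le4^{-t}+3K\eta$.
\end{lemma}

\begin{proof}
The polydisc of radius one around any point within distance one of $\theta$ lies in $\mathbb D$.
By Cauchy's estimate on complex lines, $b$ is $1/(4K)$-Lipschitz on the set of these points.
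Let $e_t=\dist(\theta_t,\theta)$. Then $e_0\le1/2$, and by induction $e_{t+1}\le2K\eta+e_t/4\le1/2$. The bound follows.
\end{proof}

%-----------------------------------------------------------------
\section{Learning $k$-MNL from $n$- and $(n-1)$-slates}
\label{sc3}

\quad In this section $d=1$. Define an $n\times n$ matrix $B$ by $B_{ii}=0$ and
\begin{equation}
\label{eq:B}
B_{ij}=n^2\big(D_{[n]\setminus\{i\}}(j)-D_{[n]}(j)\big)=\sum_r\mu_r\,x_r(i)\,x_r(j)\,\phi\big(x_r(i)/n\big),\qquad i\ne j.
\end{equation}
A user of type $r$ has first choice $i$ and second choice $j$ with probability $a_r(i)a_r(j)/(1-a_r(i))$. Thus $B/n^2$ is also the joint law of the first two choices.
Uniformly on $\mathbb D$, we have
\begin{equation}
\label{eq:expand}
\begin{aligned}
B_{ij}&=\sum_r\mu_rx_r(i)x_r(j)+\mathcal O(\kappa/n)&&\mbox{for }i\ne j,\\
n(B_{ij}-B_{ji})&=A_{ij}+\mathcal O(\kappa/n)&&\mbox{for all }i,j,
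\end{aligned}
\end{equation}
where $A_{ij}=\sum_r\mu_rx_r(i)x_r(j)(x_r(i)-x_r(j))$.
The first line determines $Z$ up to an orthogonal matrix. The next lemma shows that the second line resolves this ambiguity.

\begin{lemma}
\label{lem:inj}
Let Assumptions \ref{as:reg}(i) and \ref{as:quad} hold. Let $O$ be orthogonal, let $z_i$ be the rows of $ZO$, and let $e$ be their mean.
For a symmetric $3$-tensor $K$ on $\R^k$, put $A[K]_{ij}=K(z_i,z_i,z_j)-K(z_j,z_j,z_i)$. Then
\begin{equation*}
n^{-1}|A[K]|+|K(e,\cdot,\cdot)|\ge|K|/\kappa .
\end{equation*}
\end{lemma}

\begin{proof}
The vector $e=O^\top(\sqrt{\mu_r})_r$ has norm one. Let $P=I-ee^\top$ and $K_0=K(P\cdot,P\cdot,P\cdot)$.
We have $|K-K_0|\le3|K(e,\cdot,\cdot)|$ and $n^{-1}|A[K-K_0]|\le\kappa|K-K_0|$.
So it suffices to prove that $n^{-1}|A[K_0]|\ge|K_0|/\kappa$.

The map $PO^\top\diag(\sqrt\mu)$ kills constant vectors. Hence $Pz_i=\Lambda y_i$ for a linear map $\Lambda:\R^{k-1}\to e^\perp$.
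Here $|\Lambda y|^2$ is the variance under $\mu$ of the entries of $(y,0)$, which is at least $|y|^2/(kL)^2$.
Therefore $K_1=K_0(\Lambda\cdot,\Lambda\cdot,\Lambda\cdot)$ satisfies $|K_1|\ge|K_0|/\kappa$, and
\begin{equation*}
A[K_0]_{ij}=K_1(y_i,y_i,y_j)-K_1(y_j,y_j,y_i).
\end{equation*}
Let row $i$ of $\Phi$ list the monomials of degrees one and two at $y_i$.
Then $A[K_0]=\Phi M\Phi^\top$, and the quadratic-by-linear block of $M$ has norm at least $|K_1|$.
Assumption \ref{as:quad} says that $\Phi^\top\Phi\succeq(n/L)I$. Thus $|A[K_0]|\ge(n/L)|K_1|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one} (upper bounds)]
Let $\eta=\epsilon/\kappa$ be small.
In case (i), take $N=\lceil n^3/\eta^2\rceil$ samples of each $(n-1)$-slate and $nN$ samples of $[n]$. In case (ii), take $\lceil n^2/\eta^2\rceil$ users.
Empirical frequencies give an unbiased estimate $\widehat B$ with
\begin{equation}
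\label{eq:var}
\Var\Big(\sum_{i,j}c_{ij}\widehat B_{ij}\Big)\le\kappa\eta^2|c|^2\qquad\mbox{for every matrix }c.
\end{equation}
In case (ii) this holds because $B_{ij}\le2L^2$. In case (i), all choice probabilities are at most $2L/n$, so the variance is at most
\begin{equation*}
n^4\,\frac{2L}n\bigg(\frac{|c|^2}N+\frac1{nN}\sum_j\Big(\sum_{i\ne j}c_{ij}\Big)^2\bigg)\le4L\eta^2|c|^2.
\end{equation*}
We use two independent copies of $\widehat B$.

{\em Step 1: test functions.}
By \eqref{eq:expand}, \eqref{eq:var} and Markov's inequality, the first copy satisfies $|\widehat B-ZZ^\top|\le\kappa n(\eta+n^{-1/2})$ with probability at least $0.98$.
Let $FF^\top$, with $F\in\R^{n\times k}$, be a nearest positive semidefinite matrix of rank at most $k$ to $\widehat B$. Then $|FF^\top-ZZ^\top|\le2|\widehat B-ZZ^\top|$.
By \cite[Lemma 5.4]{TBS16}, some orthogonal $O_0$ satisfies
\begin{equation*}
|F-ZO_0|^2\le\frac{|FF^\top-ZZ^\top|^2}{2(\sqrt2-1)\,\sigma_k(Z)^2},
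\end{equation*}
and regularity gives $\sigma_k(Z)^2\ge n/\kappa$. So $|F-ZO_0|\le\zeta\sqrt n$, where $\zeta=\kappa(\eta+n^{-1/2})$ is small.

Project the rows $f_i$ of $F$ onto the ball of radius $L$, which preserves this bound.
Let $G$ have rows $(f_i,f_i\otimes f_i)$, and let $G_0$ be built in the same way from $ZO_0$.
Then $|G-G_0|\le\kappa\zeta\sqrt n$, and $H=Z^*F$ has its singular values in $[1/\kappa,\kappa]$.

{\em Step 2: the statistic.}
From the second copy, form
\begin{equation*}
\widehat\psi=\big(n^{-1}\widehat BF,\ n^{-1}G^\top(\widehat B-\widehat B^\top)G\big),\qquad\mbox{and put}\quad\psi_0=\big(ZH,\ n^{-2}G^\top AG\big).
\end{equation*}
By \eqref{eq:var}, each of the $nk$ entries of the first part of $\widehat\psi$ has variance at most $\kappa\eta^2/n$. Each entry of the second part has variance at most $\kappa\eta^2$.
Thus $\|\widehat\psi-\E\widehat\psi\|_\infty\le\kappa\eta$ with probability at least $0.98$.
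With $F$ held fixed, \eqref{eq:B} and \eqref{eq:expand} show that $b=\E\widehat\psi-\psi_0$ is an explicit holomorphic function of $(\mu,x)$, bounded by $\kappa/n$ on $\mathbb D$.

{\em Step 3: decoding.}
Suppose that $\psi_0$ is given with a small error $\eta'$.
Since $H^\top H=F^*(ZH)$, we obtain $ZO$ with entrywise error $\kappa\eta'$, where $O=H(H^\top H)^{-1/2}$.
Let $o_r$ be the rows of $O$, and use the notation of Lemma \ref{lem:inj}.
As $o_r\cdot z_i=\sqrt{\mu_r}\,x_r(i)$, the tensor $K_\star=\sum_r\mu_r^{-1/2}o_r^{\otimes3}$ solves the linear system
\begin{equation}
\label{eq:system}
n^{-2}G^\top A[K]G=n^{-2}G^\top AG,\qquad K(e,\cdot,\cdot)=I.
\end{equation}

This system has smallest singular value at least $1/\kappa$.
Indeed, let $|K|=1$. By Lemma \ref{lem:inj}, either $|K(e,\cdot,\cdot)|\ge1/\kappa$ or $|A[K]|\ge n/\kappa$.
We can write $A[K]=G_0MG_0^\top$ with $|M|\le2$, and so $|A[K]|^2\le2|G_0^\top A[K]G_0|$.
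In the second case, therefore, $n^{-2}|G_0^\top A[K]G_0|\ge1/\kappa$. Since $\zeta$ is small, the same holds with $G$ in place of $G_0$.

The coefficients and the right side of \eqref{eq:system} are known with error $\kappa\eta'$. Hence least squares gives $K_\star$ with error $\kappa\eta'$.
For a Gaussian vector $v$, drawn once, we have $K_\star(v,\cdot,\cdot)=O^\top\diag(\lambda)O$ with $\lambda_r=v\cdot\mu_r^{-1/2}o_r$.
Lemma \ref{lem:decode}, with $O$ in the role of $H$, gives $\theta$ with error $\kappa\eta'$.

This is a procedure $\mathcal A$ as in Lemma \ref{lem:bias}, with a constant at most $\kappa$.
For $n\ge\kappa$ that lemma applies, and $\mathcal O(\log(1/\eta))$ iterations give $\theta$ with error $\kappa\eta$.
\end{proof}

\quad For exact queries we use an algebraic identity in place of \eqref{eq:expand}.
Let $p_i=(1-a_r(i))_{r\le k}$, let $q_i$ be its entrywise reciprocal, and let $p_0=q_0=(1,\ldots,1)$.
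In variables $\alpha,\beta\in\R^k$, put
\begin{equation*}
P_i(\alpha,\beta)=(\alpha\cdot p_i)(\beta\cdot q_i)-(\alpha\cdot p_0)(\beta\cdot q_0)=\sum_{r\ne s}\Big(\frac{p_{ir}}{p_{is}}-1\Big)\alpha_r\beta_s .
\end{equation*}
These forms vanish at the $k$ pairs $(e_r,e_r)$ of coordinate vectors.

\begin{lemma}
\label{lem:ideal}
Let $h,\nu,n$ be as in Theorem \ref{thm:exact}, and let $\ell=3h-2$.
Outside a proper algebraic variety, the products of $P_1,\ldots,P_\nu$ with the monomials of degree $\ell-1$ in $\alpha$ span the space of forms of bidegree $(\ell,1)$ vanishing at all $(e_r,e_r)$.
\end{lemma}

\begin{proof}
This is a maximal rank condition on a matrix which is rational in $p_1,\ldots,p_\nu$. These vectors range over an open set, since $\nu<n$.
So it suffices to verify the condition for one system in which each form is a limit of multiples of forms $P_i$, with arbitrary nonzero entries $p_{ir}$.

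Let $I,J\subset[k]$ be disjoint and nonempty. Number the elements of each by $\iota=0,1,2,\ldots$, and put
\begin{equation*}
\alpha_I(t)=\sum_{r\in I}\alpha_rt^{\iota(r)},\qquad\beta_J(t)=\sum_{s\in J}\beta_st^{\iota(s)}.
\end{equation*}
Take $p_{ir}=\lambda t^{\iota(r)}$ on $I$, $p_{is}=\lambda^{-1}t^{-\iota(s)}$ on $J$, and $1$ elsewhere. Then $\lambda^{-2}P_i\to\alpha_I(t)\beta_J(t)$ as $\lambda\to\infty$.
So $|I|+|J|-1$ items, with distinct nonzero values of $t$, yield all the coefficients of the polynomial $\alpha_I\beta_J$.

The Dedekind--Mertens lemma \cite{HH98} states that $c(f)^{\deg g+1}c(g)=c(f)^{\deg g}c(fg)$, where $c(\cdot)$ is the ideal generated by the coefficients of a polynomial. Hence
\begin{equation}
\label{eq:DM}
\alpha_{r_1}\cdots\alpha_{r_{|J|}}\,\beta_s\in c(\alpha_I\beta_J)\qquad\mbox{for all }r_1,\ldots,r_{|J|}\in I,\ s\in J.
\end{equation}

We use the following pairs $(I,J)$. Either $J$ is a dyadic interval of length $h$ and $I$ is its complement, or $J$ is a shorter dyadic interval and $I$ is its sibling.
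All sets are intersected with $[k]$, and pairs with an empty member are dropped.
This takes at most $\nu$ items. Every $(r,s)$ with $r\ne s$ lies in some $I\times J$, and $\sum_{J\ni s}(|J|-1)\le2h-2$ for each $s$.
Let $\mathfrak a$ be the resulting ideal. By \eqref{eq:DM}, $\alpha_s^h\beta_{s'}\in\mathfrak a$ whenever $s\ne s'$.

We must show that $\mathfrak a$ contains every monomial $\omega(\alpha)\beta_s$ with $\deg\omega=\ell$ and $\omega\ne\alpha_s^\ell$.
By \eqref{eq:DM}, we may assume that $\omega$ has degree less than $|J|$ in the variables of $I$ whenever $s\in J$. Then $\alpha_s^h$ divides $\omega$.
Pick $r\ne s$ such that $\alpha_r$ divides $\omega$.
Some generator of $\mathfrak a$ equals $\alpha_r\beta_s$ plus terms $\alpha_{r'}\beta_{s'}$ with $s'\ne s$.
After multiplication by $\omega/\alpha_r$, each of these other terms is divisible by $\alpha_s^h\beta_{s'}$. So $\omega\beta_s\in\mathfrak a$.
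\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
For $0\le i\le n$ and $j\in[n]$, let $W_{ij}=\sum_r\mu_rq_{ir}a_r(j)$.
This matrix has rank at most $k$, and $W_{ij}=D_{[n]\setminus\{i\}}(j)$ for $j\ne i$.
Let $C$ be the set of the last $k$ items. Since $\nu\ge k$, it is disjoint from $[\nu]\supset[k]$.
Query $W_{ij}$ for $i\in[k]$ and $j\ne i$, for $0\le i\le\nu$ and $j\in C$, and for $i=0$ and $j\in[k]$. These are at most $kn+k(\nu+1)$ queries.

For $i\in[k]$, the minor on rows $\{0,\ldots,k\}$ and columns $C\cup\{i\}$ vanishes, and the cofactor of $W_{ii}$ is generically nonzero. This gives $W_{ii}$.
We now know the vectors
\begin{equation*}
\tilde a_j=(W_{ij})_{i\in[k]},\qquad\tilde p_0=\sum_j\tilde a_j,\qquad\tilde p_i=\tilde p_0-\tilde a_i,\qquad\tilde q_i=(W_{ij})_{j\in C}\quad(i\le\nu).
\end{equation*}
They satisfy $\tilde p_i=Gp_i$ and $\tilde q_i=G'q_i$, for unknown matrices $G,G'$ which are generically invertible.
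So we can write down the forms $P_i(G^\top\alpha,G'^\top\beta)$.

Compute the linear functionals on forms of bidegree $(\ell,1)$ which annihilate all multiples of these forms.
By Lemma \ref{lem:ideal}, a basis is $\Lambda_u=\sum_rU_{ur}\,\mathrm{ev}_r$ for $u\le k$. Here $U$ is invertible, and $\mathrm{ev}_r$ is evaluation at $(G^{-\top}e_r,G'^{-\top}e_r)$.
For $g\in\R^k$, let $M_g$ be the matrix with entries $\Lambda_u\big((\alpha\cdot\tilde p_0)^{\ell-1}(\alpha\cdot g)\beta_s\big)$. Then
\begin{equation*}
M_{\tilde a_j}M_{\tilde p_0}^{-1}=U\diag\big(a_1(j),\ldots,a_k(j)\big)U^{-1}.
\end{equation*}
Generically the matrix with $j=1$ has distinct eigenvalues. Diagonalizing it gives every $a_r(j)$, with consistent labels.
Finally, $\mu$ solves the linear equations $W_{0j}=\sum_r\mu_ra_r(j)$ for $j\in C$.
\end{proof}

%-----------------------------------------------------------------
\section{Learning $k$-MNL from slates of size at least $n-m$}
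\label{sc4}

\quad This section proves Theorem \ref{thm:upper}.
For a uniformly random set $R$ of $m$ items, the masses $a_r(R)$ differ by only about $\sqrt m/n$.
To reach the optimal rate we need sets on which they differ by about $m/n$, and we must find these sets before knowing anything about the types.

\quad We first describe how sets are drawn.
Let $\delta_0$ be small, to be fixed last. Put
\begin{equation*}
m_0=\min\big(\lfloor m/(2d)\rfloor,\lfloor\delta_0n\rfloor\big),\qquad\delta=1/\lceil n/m_0\rceil .
\end{equation*}
Then $1/n\le\delta\le\delta_0$ and $\delta\ge m/(\kappa n)$.
Split $[n]$ into $m_0$ blocks of size at most $1/\delta$.

\begin{lemma}
\label{lem:design}
For each $w\in[0,1]^n$ there is a random set $R$, whose intersections with the blocks are independent and have size at most $2d$, such that
\begin{equation*}
\PP(Q\subset R)=\prod_{j\in Q}\delta w_j\qquad\mbox{whenever }|Q|\le2d .
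\end{equation*}
In particular $|R|\le m$, and the events $\{j\in R\}$ are $2d$-wise independent.
\end{lemma}

\begin{proof}
Work in one block, and write $\pi_Q=\prod_{j\in Q}\delta w_j$. Give each set $Q$ of size at most $2d$ the mass
\begin{equation*}
\sum_{Q'\supset Q,\ |Q'|\le2d}(-1)^{|Q'|-|Q|}\pi_{Q'}=\pi_Q\sum_{u=0}^{2d-|Q|}(-1)^u\sigma_u,
\end{equation*}
where $\sigma_u$ is the $u$th elementary symmetric function of $(\delta w_j)_{j\notin Q}$.
Since $\sigma_1\le1$, we have $\sigma_{u+1}\le\sigma_1\sigma_u\le\sigma_u$, so the mass is nonnegative.
M\"obius inversion gives $\PP(Q\subset R)=\pi_Q$. The case $Q=\emptyset$ says that the total mass is one.
\end{proof}

\quad Draw a fresh $R$ for each user, and show the slate $[n]\setminus R$. By \eqref{eq:basic},
\begin{equation}
\label{eq:Y}
Y(w)_i:=\frac{n\,\PP(i\mbox{ is chosen})}{1-\delta w_i}=\sum_r\mu_r\,x_r(i)\,\E\big[\phi(x_r(R)/n)\,\big|\,i\notin R\big].
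\end{equation}
On $\mathbb D$ we have $|x_r(R)/n|\le12dL\delta\le1/2$, so the right side is holomorphic there.
It can be evaluated to any inverse polynomial accuracy in polynomial time: truncate the geometric series for $\phi$, and compute the moments of $x_r(R)$ block by block.

\quad Let $\widehat Y(w)$ be the unbiased estimate from $N$ users. Each item is chosen with probability at most $2L/n$. Hence, for every $f\in\R^n$,
\begin{equation}
\label{eq:noise}
\Var\ip f{\widehat Y(w)}\le\frac{8L\|f\|^2}N,\qquad\|\widehat Y(w)-Y(w)\|_\infty\le\kappa\sqrt{\frac{n\log n}N}.
\end{equation}
The second bound holds with probability at least $1-n^{-2}$ when $N\ge n\log n$, by Bernstein's inequality.
For $1\le\ell\le2d$ and $f_1,\ldots,f_\ell\in[-1,1]^n$, define
\begin{equation*}
\Delta(f_1,\ldots,f_\ell)=\frac{\ell^\ell}{\ell!\,\delta^\ell}\sum_{s\in\{\pm1\}^\ell}s_1\cdots s_\ell\;Y\Big(\frac12+\frac{s_1f_1+\cdots+s_\ell f_\ell}{2\ell}\Big).
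\end{equation*}
Define $\widehat\Delta$ in the same way, always with fresh samples.
Let $S=ZZ^*$, so that $Sf=\sum_r\mu_r\ip f{x_r}x_r$.

\begin{lemma}
\label{lem:diff}
\begin{enumerate}[itemsep=3pt]
\item[(i)] On $\mathbb D$, with $\ip\cdot\cdot$ extended bilinearly,
\begin{equation*}
\Big\|\Delta(f_1,\ldots,f_\ell)-\sum_r\mu_r\ip{f_1}{x_r}\cdots\ip{f_\ell}{x_r}\,x_r\Big\|_\infty\le\kappa\delta .
\end{equation*}
\item[(ii)] At the true parameter, $\|\Delta(f)-Sf\|_\infty\le\kappa\delta|Z^*f|+\kappa/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $r$ and $i$, and let $\xi=x_r(R)/n$, so that $|\xi|\le\kappa\delta$.

(i) We have $\phi(\xi)=1+\xi+\cdots+\xi^\ell+\mathcal O(\kappa\delta^{\ell+1})$.
For $u<\ell$, the $(u+1)$-wise independence shows that $\E[\xi^u\,|\,i\notin R]$ is a polynomial in $w$ of degree at most $u$.
Since $\PP(i\in R)\le\delta$, we have $\E[\xi^\ell\,|\,i\notin R]=\E\xi^\ell+\mathcal O(\kappa\delta^{\ell+1})$.

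Expand $\E\xi^\ell$ over $\ell$-tuples of items. Tuples with a repetition contribute a polynomial in $w$ of degree less than $\ell$.
The others contribute $\delta^\ell\ip w{x_r}^\ell+\mathcal O(\kappa\delta^\ell/n)$, and $1/n\le\delta$.
The alternating sum annihilates polynomials of degree less than $\ell$, and it maps $\ip w{x_r}^\ell$ to $\ell!\,\ell^{-\ell}\prod_u\ip{f_u}{x_r}$.

(ii) Conditioning on $i\notin R$ only changes the law of one block, by at most $\delta$ in total variation. That block contributes at most $\kappa/n$ to $\xi$.
Also $\Var\xi\le L^2\delta/n$, by pairwise independence. Therefore
\begin{equation*}
\E[\phi(\xi)\,|\,i\notin R]=\E\phi(\xi)+\mathcal O(\kappa\delta/n)=\phi\big(\delta\ip w{x_r}\big)+\mathcal O(\kappa\delta/n).
\end{equation*}
Take $w=(1\pm f)/2$, subtract, and use $\phi'=1+\mathcal O(\delta)$ on $[0,\delta]$.
\end{proof}

\quad A random vector $f$ has $|Z^*f|$ of order $n^{-1/2}$.
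By part (ii), the bias is negligible even at this scale. So repeated application of $\widehat\Delta$ can amplify this weak signal. The next proposition carries this out.

\begin{proposition}
\label{prop:search}
Let Assumption \ref{as:reg}(i) hold, and let $1/\kappa\le\lambda\le1$. Suppose that $\delta$ and $1/n$ are small.
With $\kappa n\delta^{-2}\log^2n$ samples, one can find a matrix $F$ with $n$ rows, at most $\kappa$ columns and entries in $[-1,1]$, such that with probability at least $0.97$,
\begin{equation}
\label{eq:capture}
\|Zc\|^2\le2\lambda|c|^2+\kappa|F^*Zc|^2\qquad\mbox{for all }c\in\R^k .
\end{equation}
\end{proposition}

\begin{proof}
{\em Step 1: a potential.}
Put $\Gamma=4/\lambda$ and $\omega=(2\Gamma L)^2$. For a matrix $F$ with $p\ge0$ columns, let $V_F=I+\omega Z^*FF^*Z$. By the Woodbury identity,
\begin{equation}
\label{eq:SF}
S_F:=ZV_F^{-1}Z^*=S-SF(\omega^{-1}I+F^*SF)^{-1}(SF)^*.
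\end{equation}
If the operator norm of $S_F$ is at most $2\lambda$, then $Z^*Z\preceq2\lambda V_F$, which gives \eqref{eq:capture}.

Call $g\in[-1,1]^n$ {\em useful} if $\|S_Fg\|_\infty\ge1/(2\Gamma)$.
The rows of $ZV_F^{-1/2}$ have norm at most $L$, so $\|S_Fg\|_\infty^2\le L^2\ip g{S_Fg}$.
Appending a useful $g$ to $F$ therefore multiplies $\det V_F$ by $1+\omega\ip g{S_Fg}\ge2$.
On the other hand, $\det V_F\le(1+\omega pL^2)^k$.
Starting from the empty matrix, fewer than $p_0$ useful vectors can thus be appended, for some $p_0\le\kappa$.

{\em Step 2: the algorithm.}
There are at most $p_0$ rounds. Every estimate $\widehat Y$ uses $N=\lceil\kappa_1n\delta^{-2}\log n\rceil$ samples, where $\kappa_1\le\kappa$ is chosen large.
There will be at most $\kappa\log n$ calls to $\widehat\Delta$.
Let $\rho$ be small. By \eqref{eq:noise} and Lemma \ref{lem:diff}(ii), we can arrange that with probability at least $0.99$ every call satisfies
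\begin{equation}
\label{eq:rho}
\|\widehat\Delta(g)-Sg\|_\infty\le\rho .
\end{equation}

A round starts by applying $\widehat\Delta$ to the columns of $F$, which gives an estimate $U$ of $SF$.
Let $C$ be the symmetric part of $F^*U$, and let $J=U(\omega^{-1}I+C)^{-1}U^*$.
By \eqref{eq:SF}, the symmetric matrix $\widetilde S=S-J$ differs from $S_F$ by at most $\kappa\rho/n$ in each entry.
Draw $g_0$ uniformly from $[-1,1]^n$, and iterate
\begin{equation*}
g_{t+1}=\Gamma\big(\widehat\Delta(g_t)-Jg_t\big).
\end{equation*}
As soon as $\|g_{t+1}\|_\infty>1$, append $g_t$ to $F$ and start a new round. If this does not happen within $\lceil\log_2n\rceil$ steps, output $F$.

Under \eqref{eq:rho}, we have $\|g_{t+1}-\Gamma S_Fg_t\|_\infty\le\kappa\rho\le1/2$. So every appended vector is useful.
It remains to consider a round in which $U$ satisfies \eqref{eq:rho} and $S_F$ has norm greater than $2\lambda$. We show that it appends a vector, except with probability $1/(100p_0)$.

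{\em Step 3: amplification.}
Condition on $F$ and $U$. Let $\mathcal E$ be the span of the columns of $Z$ and $U$. Its dimension is at most $q=k+p_0$.
The matrix $\widetilde S$ preserves $\mathcal E$ and vanishes on $\mathcal E^\perp$.
Since $\rho$ is small, its largest eigenvalue is at least $\lambda$, and its smallest is at least $-\lambda/2$.
By the pigeonhole principle, it has no eigenvalue in some interval
\begin{equation*}
(\sigma-\gamma,\sigma)\subset[\lambda/2,\lambda],\qquad\gamma=\lambda/(2q+2).
\end{equation*}
Let $P$ be the orthogonal projection onto $\mathcal E$. Write $Pg_t=g_t^++g_t^-$, where $g_t^+$ is the part belonging to eigenvalues at least $\sigma$. Then
\begin{equation}
\label{eq:recur}
Pg_{t+1}=\Gamma(\widetilde SPg_t+e_t),\qquad e_t=P\big(\widehat\Delta(g_t)-Sg_t\big).
\end{equation}

If $u$ is a top eigenvector with $\|u\|=1$, then $\ip u{g_0}$ is log-concave with variance $1/(3n)$. Its density is therefore at most $\sqrt{3n}$.
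Also $\E\|Pg_0\|^2\le q/n$.
So there is $M\in[1,\kappa]$, depending only on $k$ and $p_0$, such that
\begin{equation*}
\|g_0^+\|\ge\tau:=\frac1{M\sqrt n},\qquad\|g_0^-\|\le\frac M{\sqrt n},
\end{equation*}
except with probability $1/(200p_0)$. We prove by induction that, while the round lasts,
\begin{equation}
\label{eq:cone}
\|g_t^+\|\ge2^t\tau,\qquad\|g_t^-\|\le M^2\|g_t^+\|.
\end{equation}

Suppose that \eqref{eq:cone} holds at time $t$. Since $Z^*g_t=Z^*Pg_t$, Lemma \ref{lem:diff}(ii) gives
\begin{equation*}
\|e_t\|\le\kappa\delta\|Pg_t\|+\kappa/n+\big\|P\big(\widehat\Delta(g_t)-\Delta(g_t)\big)\big\|.
\end{equation*}
As $\delta$ and $1/n$ are small, the first two terms add up to at most $\gamma\|g_t^+\|/4$.
By \eqref{eq:noise}, applied to an orthonormal basis of $\mathcal E$, the last term has conditional second moment at most $\kappa/(\kappa_1n)$.
So it exceeds $\gamma2^t\tau/4$ with probability at most $4^{-t}\kappa/\kappa_1$. For large $\kappa_1$, these probabilities sum to at most $1/(200p_0)$.
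Outside these events $\|e_t\|\le\gamma\|g_t^+\|/2$, and \eqref{eq:recur} gives
\begin{align*}
\|g_{t+1}^+\|&\ge\Gamma(\sigma-\gamma/2)\|g_t^+\|\ge2\|g_t^+\|,\\
\|g_{t+1}^-\|&\le\Gamma\big((\sigma-\gamma)M^2+\gamma/2\big)\|g_t^+\|\le M^2\|g_{t+1}^+\|.
\end{align*}
This proves \eqref{eq:cone}.
If the round reaches $t=\lceil\log_2n\rceil$, then $\|g_t\|_\infty\ge\|g_t^+\|\ge\sqrt n/M>1$. So a vector is appended.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Choose $\lambda$ so that $\lambda_1=\sqrt{2kL\lambda}$ satisfies $d(2L)^{d-1}\lambda_1=1/(2\sqrt{kL})$.
Run Proposition \ref{prop:search}, and let $u_r=F^*x_r$.
By \eqref{eq:capture} and $\mu_r\ge1/(kL)$,
\begin{equation*}
\Big\|\sum_rc_rx_r\Big\|^2\le\lambda_1^2|c|^2+\kappa\Big|\sum_rc_ru_r\Big|^2 .
\end{equation*}
Thus $(\lambda_1c,\sqrt\kappa\sum_rc_ru_r)\mapsto\sum_rc_rx_r$ is a contraction on a subspace. Extend it by zero on the orthogonal complement.
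This gives a linear map $\Lambda$ of norm at most $\kappa$ with $\|x_r-\Lambda u_r\|\le\lambda_1$ for all $r$.
It follows that $\|x_r^{\otimes d}-(\Lambda u_r)^{\otimes d}\|\le1/(2\sqrt{kL})$. Assumption \ref{as:reg}(ii) then yields
\begin{equation*}
\frac{|c|}{2\sqrt L}\le\Big\|\sum_rc_r(\Lambda u_r)^{\otimes d}\Big\|\le\kappa\Big|\sum_rc_ru_r^{\otimes d}\Big| .
\end{equation*}
So the matrix $H$ with rows $\sqrt{\mu_r}\,u_r^{\otimes d}$ has $k$ singular values in $[1/\kappa,\kappa]$, and the $u_r$ are $1/\kappa$-separated.

Draw a Gaussian vector $v$. Let $\widehat\psi$ consist of the quantities
\begin{equation}
\label{eq:stats}
\widehat\Delta(f_1,\ldots,f_d),\qquad\ip1{\widehat\Delta(f_1,\ldots,f_{2d})},\qquad\ip{Fv}{\widehat\Delta(f_1,\ldots,f_{2d})},
\end{equation}
where each argument runs over the columns of $F$.
By Lemma \ref{lem:diff}(i), $\E\widehat\psi=\psi_0+b(\theta)$. Here $b$ is holomorphic and bounded by $\kappa\delta$ on $\mathbb D$, and
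\begin{equation*}
\psi_0=\big(ZH,\ H^\top H,\ H^\top\diag(v\cdot u_r)H\big).
\end{equation*}
Lemma \ref{lem:decode} supplies a procedure $\mathcal A$ whose constant $K\le\kappa$ does not depend on $\delta_0$.
We now fix $\delta_0$ small enough for Proposition \ref{prop:search} and for $\|b\|_\infty\le1/(4K)$.

Let $\eta=\epsilon/\kappa$ be small.
By the second bound in \eqref{eq:noise}, $\kappa n\delta^{-2d}\eta^{-2}\log n$ samples give the first group in \eqref{eq:stats} with entrywise error $\eta$.
By the first bound and Chebyshev's inequality, $\kappa\delta^{-4d}\eta^{-2}$ samples do the same for the other two groups. Both hold together with probability at least $0.98$.
Lemma \ref{lem:bias} then gives an $\epsilon$-accurate estimate.
Since $1/\delta\le\kappa n/m$, the total number of samples is at most
\begin{equation*}
\kappa\left[\frac1{\epsilon^2}\Big(\frac nm\Big)^{4d}+\frac{n\log n}{\epsilon^2}\Big(\frac nm\Big)^{2d}+n\Big(\frac nm\Big)^2\log^2n\right]\le\kappa N_d\log^2n .
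\end{equation*}
Every step takes polynomial time for fixed $d$, and the failure probabilities add up to less than $0.1$.
\end{proof}

%-----------------------------------------------------------------
\section{Lower bounds for learning $k$-MNL}
\label{sc5}

\quad We compare $\theta$ with a perturbation $\theta'$ whose parameters move by an amount between $\tau/\kappa$ and $\kappa\tau$, where $\tau$ is small.
Then $\theta'$ is $(d,2L)$-regular. By Lemma \ref{lem:sep}(i), no relabeling brings it closer to $\theta$.
With $\tau=\kappa\epsilon$, no estimate is $\epsilon$-accurate for both.

\quad Suppose that one sample of any allowed slate has Kullback--Leibler divergence at most $\alpha$ between the two models.
By the chain rule and Pinsker's inequality, an algorithm which succeeds on both with probability at least $0.9$ needs $N\ge1/\alpha$.
We bound this divergence by the $\chi^2$-divergence, using $D_T(i)\ge1/(Ln)$.

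\begin{proof}[Proof of Theorem \ref{thm:lower}]
Write $x_r=x_1+c_rv$ for $r\le d+1$, where $v=x_2-x_1$ has mean zero.
By Lemma \ref{lem:sep}(i), the $c_r$ are $1/\kappa$-separated and bounded by $\kappa$.
For a removed set $R$ with $|R|\le m$, put
\begin{equation*}
\rho=|R|/n,\qquad E_1=a_1(R)-\rho,\qquad E_2=v(R)/n,\qquad E=|E_1|+|E_2|\le\kappa m/n .
\end{equation*}
For $r\le d+1$ and any $\ell\ge1$, we have the identity
\begin{equation}
\label{eq:taylor}
\phi(a_r(R))=\sum_{u<\ell}\frac{(E_1+c_rE_2)^u}{(1-\rho)^{u+1}}+\Big(\frac{E_1+c_rE_2}{1-\rho}\Big)^\ell\phi(a_r(R)).
\end{equation}
Since $m\le n/2$, we have $\rho\le1/2$, and $\phi(a_r(R))\le4L$ for all $(d,2L)$-regular mixtures.

{\em First perturbation.}
The map $(\mu_r,c_r)_{r\le d+1}\mapsto(\sum_{r\le d+1}\mu_rc_r^u)_{0\le u\le2d+1}$ has Jacobian determinant $\pm\prod_r\mu_r\prod_{r<s}(c_r-c_s)^4$.
Its dimension depends only on $d$. So its inverse Jacobian and its derivatives of orders one and two are bounded by $\kappa$.
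By the inverse function theorem, we can shift the last moment by a small $\tau$ and keep the others fixed. The parameters move by an amount between $\tau/\kappa$ and $\kappa\tau$.
Leave the remaining components alone. The result $\theta'$ is a $k$-MNL, because the zeroth moment is kept and $v$ has mean zero.

Insert \eqref{eq:taylor} with $\ell=2d$ into \eqref{eq:basic}.
The sum over $u<2d$, multiplied by $x_r(i)=x_1(i)+c_rv(i)$, is a polynomial of degree at most $2d$ in $c_r$. So it contributes equally under $\theta$ and $\theta'$.
The remainder has derivatives at most $\kappa E^{2d}$ in $(\mu_r,c_r)$.
Hence one sample has divergence at most
\begin{equation}
\label{eq:KL}
\kappa\tau^2E^{4d}\le\kappa\epsilon^2(m/n)^{4d}.
\end{equation}
This gives $N\ge(n/m)^{4d}/(\kappa\epsilon^2)$.

{\em Second perturbation.}
The second term of $N_d$ exceeds the first only if $(m/n)^{2d}>1/n$, so assume this.
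Choose a unit vector $\gamma\in\R^{d+1}$ with $\sum_r\gamma_rc_r^u=0$ for $0\le u<d$.
For $r\le d+1$, add $\tau\gamma_r/\mu_r$ to $x_r(1)$, and subtract it from $x_r(2)$.

Each $a_r(T)$ changes by at most $\kappa\tau/n$. So the new denominators change every choice probability by a factor $1+\mathcal O(\kappa\tau/n)$.
The new numerators only affect the items $1$ and $2$, by
\begin{equation*}
\pm\frac\tau n\sum_{r\le d+1}\gamma_r\phi(a_r(R))=\mathcal O\Big(\frac{\kappa\tau}n\Big(\frac mn\Big)^d\Big),
\end{equation*}
where we used \eqref{eq:taylor} with $\ell=d$.
One sample therefore has divergence at most
\begin{equation*}
\kappa\tau^2\Big(\frac1{n^2}+\frac1n\Big(\frac mn\Big)^{2d}\Big)\le\frac{\kappa\epsilon^2}n\Big(\frac mn\Big)^{2d}.
\end{equation*}
This completes the proof of (i).

{\em Nonadaptive algorithms.}
Apply one uniformly random permutation of the items to both models of the first perturbation.
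For each fixed $R$, the variables $E_1$ and $E_2$ are now centered. Hoeffding's inequality for sampling without replacement gives $\E E^{4d}\le\kappa(m/n^2)^{2d}$.
The law of the slates does not depend on the model. So by the left side of \eqref{eq:KL}, some permutation makes the total divergence at most $N\kappa\epsilon^2(m/n^2)^{2d}$. This proves (ii).
\end{proof}

\quad The hypothesis of Theorem \ref{thm:lower} can be met for all $k\ge d+1$ and all large $n$, with $L$ depending only on $k$.
Take vectors $v_0,v_{d+2},\ldots,v_k$ with entries in $\{0,\pm1\}$, mean zero, and disjoint supports of size at least $n/(2k)$.
Put $\mu_r=1/k$, $x_r=1+rv_0/(2k)$ for $r\le d+1$, and $x_r=1+v_r/2$ otherwise.
Lagrange interpolation in $\ip{v_0}\cdot$, together with the linear forms $\ip{v_r}\cdot$, verifies Assumption \ref{as:reg}(ii) as in Lemma \ref{lem:sep}(i).

\begin{proof}[Proof of Theorem \ref{thm:one} (lower bounds)]
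A small perturbation preserves Assumption \ref{as:quad}, with $2L$ in place of $L$. So case (i) follows from \eqref{eq:KL} with $d=m=1$.
For case (ii), the first perturbation preserves $\sum_r\mu_rx_r(i)x_r(j)$.
By \eqref{eq:B} and $\phi(z)=1+z\phi(z)$, it changes each $B_{ij}$ by at most $\kappa\tau/n$. Also $B_{ij}\ge L^{-2}$ for $i\ne j$.
The two choices of one user therefore have divergence at most $\kappa\epsilon^2/n^2$.
\end{proof}

%-----------------------------------------------------------------
\section{Conclusion}
\label{sc6}

\quad We have shown that a regular mixture of any number of MNLs can be learned in polynomial time from large slates, with one choice per user and unknown mixing weights.
The dependence of the sample complexity on the universe, the accuracy and the number of withheld items is determined up to a factor $\log^2n$.
We made no attempt to optimize the polynomial dependence on $k$ and $L$.

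\quad The following problems remain.
\begin{enumerate}
\item[(i)] Close the logarithmic gap, and decide whether the nonadaptive bound of Theorem \ref{thm:lower}(ii) is attained for all $m$.
\item[(ii)] Determine the sample complexity for $m<2d$ when $d\ge2$.
\item[(iii)] Find the optimal rates when the weights of the items are not comparable.
\item[(iv)] Decide whether exact $n$- and $(n-1)$-slates allow recovery in polynomial time when $k$ is much larger than $\sqrt n$.
\end{enumerate}

\end{document}
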